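# A 3.2-Approximation for Access Network Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized 3.2-approximation for the *Access Network Design* problem in the form for which Guha, Meyerson and Munagala proved a ratio of 94.5. In this form a pipe has a fixed cost and an incremental cost, and is never worth using until its incremental cost reaches its fixed cost. When pipes are instead bought by capacity, our ratio is 6.4. The best earlier bound we know of is 20.41, which comes from general single sink buy-at-bulk.

If the incremental cost need only reach $\beta$ times the fixed cost, for a constant $\beta$, the ratio 3.2 becomes $3.2+1/\beta$ for $\beta<1$, and it tends to 1 as $\beta$ grows. The same method gives a $(1/\alpha+\epsilon)$-approximation in any metric when load $z$ costs $z^\alpha$ per unit length, for fixed $0<\alpha<1$. Our tool is an extension of load balanced facility location in which the facilities are small trees arranged in layers.

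## 1 Introduction

This paper concerns networks that gather demand in layers and carry it to one sink. The usual approach builds each layer separately and loses a constant factor between one layer and the next. We optimize over many layers at once, and pay for a separation only at a few randomly chosen scales of load.

**Access Network Design** Demands must be routed to a sink through pipes of $K$ types. A pipe of type $k$ carrying load $z$ costs $\phi_k+\delta_k z$ per unit length. The problem, due to Andrews and Zhang [1], assumes that type $k$ is not the cheapest choice until $\delta_k z\ge\beta\phi_k$. Guha, Meyerson and Munagala [12] take $\beta=1$ and obtain a 94.5-approximation. For the same problem we obtain 3.2 (Theorem 6.1). They also point out that $\beta<1$ is the physically natural case, and Theorem 6.2 treats other constant values of $\beta$. Our algorithms solve linear programs whose size is a polynomial of very large degree. All our bounds on cost and running time hold in expectation.

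**Load Balanced Collection** We replace a facility by a tree of constant size, with a lower bound on the demand entering each leaf. Suppose such trees are drawn over time from a fractional solution, and each demand joins the first tree that can take it. A tree drawn at time $t$ receives an $\exp(-t)$ fraction of its intended load. When $\beta=1$, it therefore pays at most an $\exp(-t/2)$ fraction of its intended cost, and the total loss is a factor of 2.

The obstacle is a long range of loads over which the cost per unit demand hardly changes. A tree spanning such a range has too many leaves to enumerate. We have three remedies. We can sample the trees below the range conditionally on those above it, we can give up the next discount, or we can send the gathered demand back to random demand points. These remedies hurt different edges of the optimum, and a random mixture of them gives the ratio 3.2.

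**Power Costs** For the cost function $z^\alpha$ with fixed $0<\alpha<1$, the obstacle does not arise, and we obtain the ratio $1/\alpha+\epsilon$ (Theorem 6.3).

### 1.1 Previous Results

Salman et al. [19] introduced buy-at-bulk network design. For Access Network Design, the ratio in [1] depends on $K$. The first constant appeared in [12] and was lowered in [13], which also gave the first constant for general single sink buy-at-bulk. After improvements in [20, 14, 15], the general ratio was brought to 24.92 by Grandoni and Italiano [10], and to 20.41 by Grandoni and Rothvoß [11] (40.82 for unsplittable demands). These last bounds are stated for pipes bought by capacity, where our ratio for $\beta=1$ is 6.4 with an unsplittable routing. They need no assumption on $\beta$, and remain better than ours when $\beta$ is very small. Goel and Post [9] approximate all concave costs with one tree, and Zhao and Xiao [21] recently obtained constant ratios in the presence of facility costs.

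We use several known ideas. The lower bounds in our linear program are those of load balanced facility location [12, 16]. Indexing a program by chains and rounding it from the top follows Garg, Konjevod and Ravi [8] and, for multi-level facility location, Byrka and Rybicki [6]. Components of constant size, and sampling them from a linear program, are familiar from Steiner trees [4, 5]. Assignment to the first sample appears in [17], and the way we equalize offers is a form of fair contention resolution [7]. Moving gathered demand to a random point, so that expected demands are preserved, comes from [18, 13, 14]. Our prices are a continuous version of the potential for fair cost sharing [2], and our randomly shifted cells are in the spirit of [3].

### 1.2 Organization of the Paper

Section 2 gives the model. Section 3 defines Load Balanced Collection and rounds its linear program. Section 4 divides the range of loads into stages, which determines the programs we solve. Section 5 bounds their values against the optimum, one edge at a time. Section 6 sets the parameters and derives the ratios.

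## 2 Access Network Design – Preliminaries

### 2.1 The Model

The input is a connected undirected graph $G(V,E)$ with edge lengths $c_e$, a sink $s$, and a set $R$ of demand points with demands $d_j>0$. We write $c(u,v)$ for shortest path distance, $d_{\min}$ for the smallest demand and $D$ for the total demand. The pipe types satisfy $0<\phi_1<\dots<\phi_K$ and $\delta_1>\dots>\delta_K>0$. An edge with load $z>0$ costs
$$f(z)=\min_k(\phi_k+\delta_kz)$$
per unit length, and an unused edge is free. We must route all demand to $s$, and we denote the minimum cost by $OPT$. For a constant $\beta>0$ we assume:

1. For $k\ge2$, type $k-1$ is strictly cheaper than type $k$ at every load below $\beta\phi_k/\delta_k$.
2. $d_{\min}\delta_1\ge\beta\phi_1$.

The problem analyzed in [12] satisfies these with $\beta=1$. Its third restriction, on the growth of the $\phi_k$, is not needed here.

In the capacity formulation, we buy copies of type $k$ at cost $\phi_k$ per unit length, each with capacity $\phi_k/\delta_k$. Load $z$ can be covered by copies of one type at cost at most $f(z)$. Any cover whose largest type is $k$ costs at least $\max(\phi_k,\delta_kz)\ge f(z)/2$. Hence, as observed in [1], ratios carry over with a factor of 2.

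### 2.2 The Cost per Unit Demand

We lower $f$ on $[0,d_{\min}]$ to the linear function $zf(d_{\min})/d_{\min}$. Now $f$ is continuous, concave and increasing, with $f(0)=0$. The cost of a tree solution is unchanged, since its nonzero loads are at least $d_{\min}$.

A *shipment* moves an amount $z$ from $u$ to $v$ at cost $c(u,v)f(z)$. The following is standard.

**Lemma 2.1** *Given shipments whose net effect is to move all demand to $s$, we can find a tree solution of no greater cost in polynomial time. Moreover, some optimal solution is a tree.*

**Proof:** Route the shipments on shortest paths and take the net flow on each edge. This does not raise the cost, because $f$ is increasing and subadditive. If the support of a flow contains a cycle, its cost is a concave function of the amount pushed around that cycle, until some edge empties. So we can empty an edge without raising the cost. Repeat until no cycle remains. ■

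Define
$$\eta=\frac{\beta}{1+\beta},\qquad g(z)=\frac{f(z)}{z},\qquad \bar g(z)=\frac1z\int_0^z g(u)\,du,$$
with $g(0)=g(d_{\min})$. Both $g$ and $\bar g$ are nonincreasing. The two assumptions are used only through the next lemma.

**Lemma 2.2** *For $z>0$ and $0<\kappa\le1$,*
$$f(\kappa z)\le\kappa^\eta f(z)\qquad\text{and}\qquad g(z)\le\bar g(\kappa z)\le\kappa^{\eta-1}g(z)/\eta .$$

**Proof:** If type $k$ is cheapest at $z\ge d_{\min}$, the assumptions give $\delta_kz\ge\beta\phi_k$. Thus $zf'(z)/f(z)\ge\eta$ on every linear piece of $f$, including the piece through the origin. So $f(z)/z^\eta$ is nondecreasing, which is the first claim. Equivalently, $g(u)\le(u/z)^{\eta-1}g(z)$ for $u\le z$. Averaging this, and also $g(u)\ge g(z)$, over $[0,\kappa z]$ gives the second claim. ■

## 3 Load Balanced Collection

A *stage* is a triple $(a,b,\lambda)$. Its input size $a$ and output size $b\ge a$ are powers of two, with negative exponents allowed. Its intensity is $\lambda\ge1$.

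A *collector* for the stage is a rooted tree with $b/a$ leaves and at most $2b/a$ vertices. Each vertex is located at a point of $V$, and locations may repeat. The leaves are called *ports* and the edges *links*. The length of a link is the distance between its ends, and its *nominal load* is $a$ times the number of ports below it. If $a=b$, a collector is a single vertex, which is both port and root.

A *block* is a sequence of stages $(a_i,b_i,\lambda_i)$, $1\le i\le H$, with $b_{i-1}\le a_i$. It defines a forest whose *nodes* are collectors. There is one top node for each collector of stage $H$. For $i>1$, each port of a stage $i$ node has one child node for each collector of stage $i-1$. The root of the child is joined to the port by a link of nominal load $b_{i-1}$, and this link belongs to the child. The ports of stage 1 nodes are called *entries*.

Fix a rate $0<q\le1$. A link of nominal load $m$ belonging to a stage $i$ node has *price* $\bar g(qm/\lambda_i)$. The *exit price* of stage $i$ is $\bar g(qb_i/\lambda_i)$. Let $\omega_{\rm out}$ be the exit price of stage $H$, and let an *entry price* $\omega_{\rm in}$ be given. For a demand point $j$ and an entry $p$, let $v$ be the root of the top node above $p$, and put
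$$P_{jp}=\omega_{\rm in}\,c(j,p)+\sum_{\text{links from }p\text{ to }v}(\text{price})(\text{length})+\omega_{\rm out}\,c(v,j).$$
In a *final* block we keep only the top nodes rooted at $s$, and we drop the last term.

The linear program of the block is as follows. For a node, port or link, $x_j(\cdot)$ denotes the sum of $x_{jp}$ over the entries $p$ at or below it.

$$\text{Minimize }\sum_j\sum_p d_jP_{jp}x_{jp}$$
$$\begin{array}{rcll}
\sum_p x_{jp}&=&1&\forall j\\
x_j(\nu)&\le&y_\nu&\forall j,\ \forall\text{ nodes }\nu\\
\sum_j d_jx_j(p')&\ge&a_iy_\nu&\forall\text{ ports }p'\text{ of stage }i\text{ nodes }\nu\\
x_{jp}&\ge&0&\forall j,p
\end{array}$$

Define
$$Q_1=\lambda_1,\qquad Q_i=\lambda_i\bigl(1-\exp(-Q_{i-1}/\lambda_i)\bigr).$$
The block is *admissible* if $Q_H\ge q$. Between blocks, the demand is held in *packets* located at demand points.

**Definition 3.1** *A random division of the demand into packets is $\omega$-spread if, at each demand point $j$, the amounts $z$ of the packets located there satisfy $\mathbf E\sum z=d_j$ and $\mathbf E\sum f(z)\le\omega d_j$.*

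### Algorithm and Analysis

Take an optimal solution for an admissible block. We may lower each $y_\nu$ to $\max_jx_j(\nu)\le1$, and delete the nodes with $y_\nu=0$.

*Copies* of each top node $\nu$ arrive during time $[0,\infty)$ in an independent Poisson process of rate $\lambda_Hy_\nu$. A copy of a stage $i$ node $\nu$ independently creates, for each child $\nu'$, a Poisson number of copies of $\nu'$ with mean $\lambda_{i-1}y_{\nu'}/(\lambda_iy_\nu)$. Copies inherit the time of their parent. The expected number of copies of a stage $i$ node $\nu$ with time in $dt$ is therefore $\lambda_iy_\nu\,dt$.

**Lemma 3.1** *Each demand point $j$ can choose a copy of an entry, so that it chooses a copy of $p$ with time in $dt$ with probability $x_{jp}\,q\exp(-qt)\,dt$.*

**Proof:** Fix $j$. Each copy of a stage $i$ node $\nu$ will offer $j$ at most one entry copy below it. The offer depends only on its descendants and on independent coins. We show by induction that we can make it offer a copy of each entry $p$ below $\nu$ with probability exactly
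$$\frac{Q_i}{\lambda_i}\cdot\frac{x_{jp}}{y_\nu}.$$
For $i=1$ this is possible because $x_j(\nu)\le y_\nu$.

For $i>1$, put $\mu=Q_{i-1}/\lambda_i$. The numbers of child copies that offer the various entries $p$ are independent Poisson variables with means $\mu x_{jp}/y_\nu$. Pick one of these offers uniformly at random, if there is any. An entry $p$ with $x_{jp}>0$ is picked with probability
$$\frac{x_{jp}}{x_j(\nu)}\Bigl(1-\exp\bigl(-\mu x_j(\nu)/y_\nu\bigr)\Bigr)\ \ge\ \bigl(1-\exp(-\mu)\bigr)\frac{x_{jp}}{y_\nu}=\frac{Q_i}{\lambda_i}\cdot\frac{x_{jp}}{y_\nu},$$
by concavity and $x_j(\nu)\le y_\nu$. We discard the offer with the probability needed for equality.

The top copies now offer each $p$ in an independent Poisson process of rate $Q_Hx_{jp}$. We keep each offer with probability $q/Q_H$, and $j$ chooses the first one kept. Since $\sum_px_{jp}=1$, the claim follows. ■

Every packet at $j$ is shipped to the entry copy chosen by $j$. The demand then moves upwards, with one shipment on each link of each copy. The demand reaching the root of a copy of a top node $\nu$ forms a new packet. In a final block it is already at $s$. Otherwise we ship it to a demand point $j$, drawn independently with probability proportional to $d_jx_j(\nu)$.

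**Lemma 3.2** *Suppose the initial packets are $\omega_{\rm in}$-spread and independent of the random choices in this block. Then the expected cost of the shipments is at most the value of the linear program. If the block is not final, the new packets are $\omega_{\rm out}$-spread.*

**Proof:** The shipments to the entries have expected cost at most $\sum_{j,p}\omega_{\rm in}d_jx_{jp}c(j,p)$.

Consider a link of nominal load $m$ belonging to a stage $i$ node $\nu$, and let $X=\sum_jd_jx_j(\text{link})$. Summing the constraints of the ports of $\nu$ below the link gives $X\ge my_\nu$.

By Lemma 3.1 and independence, the copies of this link with time in $dt$ carry expected total load $Xq\exp(-qt)\,dt$. Their expected number is $\lambda_iy_\nu\,dt$. Let $u(t)$ be the ratio of these two quantities. For a copy with time $t$, bound $f$ from above by a tangent line at $u(t)$. This gives
$$\mathbf E\sum_{\text{copies}}f(\text{load})\le\int_0^\infty\lambda_iy_\nu f(u(t))\,dt=X\,\bar g\!\left(\frac{qX}{\lambda_iy_\nu}\right)\le X\,\bar g(qm/\lambda_i),$$
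where the equality follows by substituting $u$ for $t$. The right side is what the program pays per unit length of this link.

The same calculation applies at the root of a top node $\nu$, with $X=\sum_jd_jx_j(\nu)$ and $m=b_H$. The packets formed at copies of $\nu$ thus satisfy $\mathbf E\sum z=X$ and $\mathbf E\sum f(z)\le\omega_{\rm out}X$. Each goes to $j$ with probability $d_jx_j(\nu)/X$. The last term of $P_{jp}$ therefore pays for these shipments. Since the $x_j(\nu)$ sum to 1 over the top nodes, the new packets are $\omega_{\rm out}$-spread. ■

A *plan* is a sequence of admissible blocks, of which the last is final. The boundary between two blocks is a *cut*. The first block has entry price $g(0)$. The entry price of each later block is the last exit price of the block before it. Every program is written for the original demands.

Initially each demand is a packet, and these packets are $g(0)$-spread. Applying Lemma 3.2 to the blocks in turn, and then Lemma 2.1, we obtain the following.

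**Theorem 3.1** *Given a plan whose linear programs are feasible, we can find a tree solution whose expected cost is at most the sum of their values.*

Suppose $H$, $b_i/a_i$, $\lambda_i$ and $1/q$ are bounded by constants. Then each forest has polynomial size. We generate copies only until every demand point has chosen, which happens at expected time $O(q^{-1}\log(|R|+1))$. So each block takes expected polynomial running time. We ignore the routine matter of computing prices and probabilities to finite precision.

## 4 Choosing the Stages

The construction has two parameters, an integer $h\ge1$ and a number $\theta>0$. Fix a small $\epsilon\le\min(1/4,1/\theta)$. In Sections 4 and 5, constants hidden by $O(\cdot)$ depend only on $\eta$, $h$ and $\theta$.

Let $q_1=1$ and $q_{i+1}=1-\exp(-q_i)$. Since $1-\exp(-u)\ge u/(1+u)$, we have $q_h\ge1/h$. Set
$$q=(1-\epsilon)q_h,\qquad N=\frac{h}{\theta\epsilon}+1,\qquad\lambda=\frac{2Nh}{\epsilon}.$$
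Let $\Gamma$ be the smallest power of two with $\Gamma\ge\lambda/(\epsilon\eta q)$ and $\Gamma^{-\eta}\le\epsilon$. Let $L=\lceil\epsilon^{-2}\log_2\Gamma\rceil$. All of these are constants.

### 4.1 Plateaus

For $t=0,1,\dots$, mark the smallest load at which $g$ equals $g(0)(1+\epsilon)^{-t}$, as long as there is one. Since $g\ge\delta_K$, there are polynomially many marks. They divide $[0,\infty)$ into intervals, on each of which $g$ varies by a factor of at most $1+\epsilon$.

Such an interval $[l,r]$ is a *plateau* if $r\ge\Gamma^5l$. The first and last intervals are plateaus. Write the plateaus in order as $[l_i,r_i]$, $0\le i\le n$, and let $w_i=g(l_i)$.

By Lemma 2.2, $\int_0^ug\le w_il_i/\eta+w_iu$ for every $u$. The choice of $\Gamma$ therefore gives
$$z\,\bar g(\kappa z)\le w_i(z+\epsilon\Gamma l_i)\qquad\text{for all }z>0\text{ and }\kappa\ge q/\lambda.\tag{1}$$

For $1\le i\le n$, define
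$$\gamma_i=w_{i-1}/w_i\ge1+\epsilon,\qquad\pi_i=\min\{1,\theta(\gamma_i-1)\}.$$
Let $a_i$ be the largest power of two not exceeding $r_{i-1}/\Gamma$. Let $b_i$ be the smallest power of two that is at least $\Gamma^2l_i$, and put $b_0=0$. Since $\Gamma\ge4$,
$$\Gamma b_{i-1}\le a_i<b_i\qquad\text{and}\qquad\Gamma b_i<2\Gamma^3l_i\le r_i.$$

Let $B$ be the smallest power of two that is at least $\max(D,\Gamma b_n)$. We add a dummy demand of $2B-D$ at the sink. This does not change the problem.

### 4.2 The Plan

1. Lay half-open segments of lengths $\pi_1,\dots,\pi_n$ end to end on a line. Choose $U$ uniformly in $[0,h)$. Index $i$ is *selected* if its segment meets $U+\mathbb Z$, and *closing* if it meets $U+h\mathbb Z$. These events have probabilities $\pi_i$ and $\pi_i/h$.

2. If $i$ is selected, stage $i$ is $(a_i,b_i,1)$. Otherwise it is the *plain* stage $(b_i,b_i,\lambda)$. Append the plain stage $(2B,2B,\lambda)$ as stage $n+1$. Put a cut after every closing stage.

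3. Choose $\zeta$ uniformly in $\{0,\dots,L-1\}$. The *splits* of a selected stage $i$ are the numbers $m_1<\dots<m_k$ in $(a_i,b_i)$ of the form $2^t$ with $t\equiv\zeta\pmod L$. If there are any, replace the stage by the *pieces* $(a_i,m_1,1),(m_1,m_2,1),\dots,(m_k,b_i,1)$, with cuts between them.

Let $\omega_i$ be the exit price of stage $i$, which is also that of its last piece, and let $\omega_0=g(0)$. By (1),
$$\omega_i\le(1+\epsilon)w_i\qquad(0\le i\le n).\tag{2}$$

**Lemma 4.1** *Every block has at most $N$ stages, each with $b/a\le2^L$, and is admissible.*

**Proof:** Consider a block before Step 3. The segments of all its stages but the last lie strictly between two consecutive points of $U+h\mathbb Z$. Each has length at least $\theta\epsilon$, and at most $h-1$ of them meet $U+\mathbb Z$. So the block has at most $N$ stages, of which at most $h$ are selected. Step 3 preserves these bounds and ensures $b/a\le2^L$.

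The recurrence for $Q$ gives $1/Q_i\le1/Q_{i-1}+1/\lambda_i$. Hence $Q\ge\lambda/N\ge1$ throughout an initial run of plain stages, which settles blocks with no selected stage. After the first selected stage, $1-N/\lambda\le Q\le1$. Each later plain stage lowers $Q$ by at most $Q^2/(2\lambda)\le1/\lambda$. Each later selected stage applies the increasing, 1-Lipschitz map $Q\mapsto1-\exp(-Q)$. Therefore
$$Q_H\ge q_h-2N/\lambda=q_h-\epsilon/h\ge q.\qquad■$$

The marks have polynomial bit length, so the number of blocks is polynomial.

## 5 Bounding the Linear Programs

### 5.1 A Feasible Solution

Let $T^*$ be an optimal tree, rooted at $s$, with positive loads $z_e$. Then $OPT=\sum_ec_ef(z_e)$.

Choose $\tau$ uniformly in $[0,B)$, independently of the plan. Lay out the real demands on $[\tau,\tau+D)$ as half-open intervals of lengths $d_j$, in depth-first order of $T^*$. The dummy demand fills the rest of $[0,2B)$. The demand below an edge $e$ occupies an interval $I_e$ of length $z_e$.

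An *$m$-cell* is a subinterval of $[0,2B)$ of the form $[tm,(t+1)m)$, with $t$ an integer. Its *position* is the lowest common ancestor in $T^*$ of the demand points that meet it. The position lies below $e$ exactly when the cell is contained in $I_e$.

For a stage with sizes $a<b$, each $b$-cell defines a collector. Take the subtree of $T^*$ joining the positions of its $a$-cells, and attach one port for each $a$-cell by a link of length zero. Then suppress the vertices with only one child. The root is at the position of the $b$-cell. If $a=b$, the collector is a single vertex at that position.

Within a block, map each $b_H$-cell to the top node given by its collector. Map its $a_H$-cells to the corresponding ports, the $b_{H-1}$-cells inside these to the corresponding children, and so on. Let $x_{jp}$ be the fraction of demand $j$ that is mapped to entry $p$. Let $y_\nu=1$ if some cell is mapped to $\nu$, and $y_\nu=0$ otherwise.

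This solution is feasible, since every port of a used node receives at least one whole input cell. It also respects the condition on the final block, since $[0,2B)$ contains dummy demand and so has position $s$.

We bound each distance in the objectives by the length of the corresponding path in $T^*$. The sum of the values of all the programs is then at most $\sum_ec_eZ_e$, where $Z_e$ is the *charge* to $e$.

Fix $e$, and write $I$, $z$ and $Z$ for $I_e$, $z_e$ and $Z_e$. Let $\rho(m)$ be the length of the part of $I$ not covered by $m$-cells contained in $I$, and let $\rho(0)=0$. Over the powers of two, $\rho$ is nondecreasing and $\rho(m)\le\min(z,2m)$. Put
$$F(m)=m\,\bar g(qm)=\int_0^mg(qu)\,du.$$
This function is increasing, and $f(m)\le F(m)=O(f(m))$ by Lemma 2.2. The charge has three kinds of terms.

* **Transfers.** Suppose a stage with output size $b$ and exit price $\omega$ is followed by one with input size $a$. A $b$-cell crosses $e$ when it lies inside $I$ and its $a$-cell does not. The charge is $\omega(\rho(a)-\rho(b))$. For the very first stage, take $b=0$ and $\omega=g(0)$.

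* **Groups.** Consider a stage $(a,b,1)$ and a $b$-cell not contained in $I$. Its $a$-cells inside $I$ form a *group*. A nonempty group of total length $m$ crosses $e$ on one link of nominal load $m$, and is charged $F(m)$. The lengths of the groups sum to $\rho(b)-\rho(a)$. There are at most two nonempty groups, and at most one unless the interior of $I$ contains a multiple of $b$. Plain stages have no groups.

* **Cuts.** Suppose the two stages of a transfer are separated by a cut. The last term of $P_{jp}$ in the earlier block charges $\omega\rho(b)$, and the first term in the later block charges $\omega\rho(a)$. We count this as the usual transfer plus a cut charge of $2\omega\rho(b)$.

### 5.2 The Charge to an Edge

Let $Z^0$ be the charge given by these rules when Step 3 is omitted. We first show that Step 3 costs little, and then bound $Z^0$.

**Lemma 5.1** *A split at $m$ adds $O(g(m)\min(z,m))$ to the expected charge. Consequently $\mathbf EZ\le\mathbf EZ^0+O(\epsilon)f(z)$.*

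**Proof:** The old transfers and cuts are unchanged, and the new transfers have charge zero. The cut at $m$ is charged $2\bar g(qm)\rho(m)=O(g(m)\min(z,m))$.

Call a split $m$ *hit* if the interior of $I$ contains a multiple of $m$. This has probability $\min(1,z/m)$ over $\tau$. The groups of a piece ending at a hit split $m$ cost at most $2F(m)$. In expectation this is again $O(g(m)\min(z,m))$.

The remaining pieces of a stage together cost no more than the unsplit stage. If every split is hit, only the last piece remains, and its groups are subsets of the corresponding unsplit groups. Otherwise let $m$ be the smallest split that is not hit. Almost surely $I$ is a proper subset of one $m$-cell, so the later pieces have no nonempty group. The piece ending at $m$ has at most one, and it is a subset of the unsplit group. This proves the first claim.

Call the powers of two in $\bigcup_i(a_i,b_i)$ *candidates*. Each is a split with probability at most $1/L$. We sum $g(m)\min(z,m)$ over the candidates. Those with $m\le z$ contribute $O(f(z))$, by Lemma 2.2 and a geometric series.

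Each of the intervals defined by the marks contains $O(\log\Gamma)$ candidates. For an interval that is not a plateau, this is because its endpoints have ratio below $\Gamma^5$. In a plateau, every candidate is within a factor $2\Gamma^2$ of an endpoint. Since $g$ falls by a factor $1+\epsilon$ from one mark to the next, the candidates $m>z$ contribute $O(\epsilon^{-1}\log\Gamma)\,zg(z)$. Dividing by $L$ proves the second claim. ■

Let $i$ be the smallest index in $\{1,\dots,n\}$ with $z<\Gamma b_i$, and let $i=n+1$ if there is none. Thus $z\ge\Gamma b_{i-1}$.

**Lemma 5.2** *In $Z^0$, the transfers into the stages $k<i$, their groups, and the cuts after them total $O(\epsilon)f(z)$.*

**Proof:** Each such stage contributes $O(f(b_k))$. Its groups cost at most $2F(b_k)$, and by (2) a cut after it costs at most $4\omega_kb_k=O(f(b_k))$.

If $k$ is selected, the transfer into it costs at most $2\omega_{k-1}a_k=O(f(a_k))$, since $a_k\le r_{k-1}$. If it is plain, then $\pi_k<1$ and so $\gamma_k<1+1/\theta$. The transfer then costs at most $2\omega_{k-1}b_k=O(w_kb_k)=O(f(b_k))$.

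The $b_k$ are distinct powers of two, each at most $z/\Gamma$. By Lemma 2.2, $\sum_{k<i}f(b_k)=O(\Gamma^{-\eta})f(z)$. ■

If $i=n+1$, the only remaining charge is the last transfer. It is at most $\omega_nz\le(1+\epsilon)^2f(z)$.

Now assume $i\le n$. Every stage after $i$ has input size greater than $z$. So the remaining charges are the cuts after stages $k\ge i$, together with
$$W=\omega_{i-1}\bigl(\rho(a)-\rho(b_{i-1})\bigr)+\sum_{\text{groups of stage }i}F(\text{length})+\omega_i\bigl(z-\rho(b_i)\bigr),$$
where $a$ is the input size of stage $i$.

**Lemma 5.3** *If stage $i$ is plain, then $W\le(1+\epsilon)\gamma_iw_iz$. If it is selected, then $\mathbf E_\tau W\le(1+O(\epsilon))F(z)$.*

**Proof:** The first claim follows from (2). For the second, note that the amounts of demand in the three terms of $W$ sum to at most $z$.

Suppose $z\le\Gamma a_i$. A nonempty group has length $m\ge a_i\ge\Gamma l_{i-1}$, so (1) gives $F(m)\le(1+\epsilon)w_{i-1}m$. Hence $W\le(1+\epsilon)w_{i-1}z$. This is at most $(1+\epsilon)^2f(z)$, since $z\le r_{i-1}$.

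Suppose instead that $z>\Gamma a_i$. The first term is then $O(f(a_i))=O(\epsilon)f(z)$. There are two cases for the other terms.

If $z\le b_i/\Gamma$, the third term vanishes. A second nonempty group exists with probability at most $1/\Gamma\le\epsilon$. So the groups cost at most $(1+\epsilon)F(z)$ in expectation.

If $z>b_i/\Gamma$, then $z\ge\Gamma l_i$, and (1) gives $F(m)\le w_i(m+\epsilon z)$ for each group. The last two terms total at most $(1+3\epsilon)w_iz$. Since $z\le r_i$, we have $w_iz\le(1+\epsilon)f(z)$. ■

**Lemma 5.4** *The cuts after stages $k\ge i$ have expected charge at most $(1+\epsilon)\frac2h(\pi_i+\theta)w_iz$.*

**Proof:** There is a cut after stage $k\le n$ with probability $\pi_k/h$, and it is charged at most $2(1+\epsilon)w_kz$. By the definition of $\pi_k$, we have $\pi_kw_k\le\theta(w_{k-1}-w_k)$. Hence $\sum_{k>i}\pi_kw_k\le\theta w_i$. ■

For $z\ge d_{\min}$, let $(\phi,\delta)$ be a cheapest pipe type at load $z$. For $\gamma>1$, put $\pi=\min\{1,\theta(\gamma-1)\}$ and define
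$$J(z,\gamma)=\int_0^z\min\{g(q_hu),\gamma\delta\}\,du,$$
$$C(z,\gamma)=\pi J(z,\gamma)+\Bigl((1-\pi)\gamma+\frac{2(\pi+\theta)}h\Bigr)\delta z .$$

**Theorem 5.1** *Suppose $M\ge1$ and $C(z,\gamma)\le Mf(z)$ for all $z\ge d_{\min}$ and $\gamma>1$. Then the expected sum of the values of the linear programs is at most $(M+O(\epsilon))\,OPT$.*

**Proof:** It suffices to show $\mathbf EZ\le(M+O(\epsilon))f(z)$. The case $i=n+1$ follows from Lemmas 5.1 and 5.2 and the remark after them. For $i\le n$, Lemmas 5.1–5.4 give
$$\mathbf EZ\le(1+O(\epsilon))\Bigl[\pi_iF(z)+\Bigl((1-\pi_i)\gamma_i+\frac{2(\pi_i+\theta)}h\Bigr)w_iz\Bigr]+O(\epsilon)f(z).$$

We first compare $w_i$ with $\delta$. The load $u=\Gamma^5l_i$ lies in plateau $i$, and $\max(z,l_i)\le\epsilon u$. Since $\phi\le f(z)$,
$$\frac{w_iu}{1+\epsilon}\le f(u)\le\phi+\delta u\le f(\epsilon u)+\delta u\le(\epsilon w_i+\delta)u .$$
Thus $w_i\le\delta/(1-2\epsilon)$.

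Next consider $F(z)=\int_0^zg(qu)\,du$. The range $qu<l_{i-1}$ contributes at most $f(l_{i-1})/(\eta q)$. This is $O(\epsilon)f(z)$, because $z\ge\Gamma l_{i-1}$. On the rest of the range, $g(qu)\le\gamma_iw_i$. Also $g(qu)\le g(q_hu)/(1-\epsilon)$, since $f$ is increasing. Hence
$$F(z)\le(1+O(\epsilon))J(z,\gamma_i)+O(\epsilon)f(z).$$

Altogether, $\mathbf EZ\le(1+O(\epsilon))C(z,\gamma_i)+O(\epsilon)f(z)$. Finally, $C(z,\gamma_i)=O(f(z))$, by Lemma 2.2 and $(1-\pi_i)\gamma_i\le1+1/\theta$. The theorem follows. ■

## 6 Access Network Design – The Algorithm

The algorithm draws the plan of Section 4, solves the linear program of each block, and rounds the solutions as in Section 3. By Lemma 4.1 it runs in expected polynomial time. By Theorems 3.1 and 5.1, its ratio is $M+O(\epsilon)$. To evaluate $M$, we bound $J$ in terms of the fixed cost $\phi$ and the incremental cost $\delta z$, whose sum is $f(z)$.

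**Lemma 6.1** *For $0<\sigma\le1/\beta$,*
$$J(z,\gamma)\le(1+\sigma)\delta z+\Bigl(1+\frac1\beta-\ln(\beta\sigma)\Bigr)\frac{\phi}{q_h}.$$
*If in addition $\beta=1$ and $\gamma\ge2$, then*
$$J(z,\gamma)\le(1+\sigma)\delta z+\Bigl(2-\ln\sigma-\frac4\gamma\Bigr)\frac{\phi}{q_h}.$$

**Proof:** We have $g(u)\le\delta+\phi/u$ for all $u>0$. Together with Lemma 2.2, this gives $g(t\phi/\delta)\le\delta\,\psi(t)$, where
$$\psi(t)=\begin{cases}(1+1/\beta)(t/\beta)^{\eta-1}&t\le\beta,\\1+1/t&t\ge\beta.\end{cases}$$
Substituting $t=q_hu\delta/\phi$ in the part of the integrand above $(1+\sigma)\delta$, we get
$$J(z,\gamma)\le(1+\sigma)\delta z+\frac{\phi}{q_h}\int_0^\infty\bigl(\min\{\psi(t),\gamma\}-1-\sigma\bigr)^+dt .$$
The function $\psi$ is decreasing and equals $1+\sigma$ at $t=1/\sigma\ge\beta$. Without the truncation at $\gamma$, the integral is
$$\frac{(1+\beta)^2}{\beta}-(1+\sigma)\beta+\int_\beta^{1/\sigma}\Bigl(\frac1t-\sigma\Bigr)dt=1+\frac1\beta-\ln(\beta\sigma).$$
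If $\beta=1$ and $\gamma\ge2$, then $\gamma\ge1+\sigma$. The truncation therefore removes $\int_0^{4/\gamma^2}(2/\sqrt t-\gamma)\,dt=4/\gamma$. ■

**Theorem 6.1** *Access Network Design with $\beta=1$ has a randomized 3.2-approximation running in expected polynomial time. In the capacity formulation the ratio is 6.4.*

**Proof:** Take $h=2$ and $\theta=1/5$. Then $1/q_2=1/(1-\exp(-1))<1.582$, and
$$C(z,\gamma)=\pi J(z,\gamma)+\bigl((1-\pi)\gamma+\pi+0.2\bigr)\delta z .$$
If $\gamma\le2$, then $\pi\le0.2$, and the bound $J\le\gamma\delta z$ gives $C\le2.4\,\delta z$.

If $\gamma\ge2$, Lemma 6.1 gives $C\le A_1\phi+A_2\delta z$, where
$$A_1=1.582\,\pi\,(2-\ln\sigma-4/\gamma),\qquad A_2=1.2+(6+\sigma)\pi-5\pi^2 .$$
Here we used $(1-\pi)\gamma=(1-\pi)(1+5\pi)$. We choose $\sigma$ according to $\gamma$.

| $\gamma$ | $\pi$ | $\sigma$ | $A_1\le$ | $A_2\le$ |
|---|---|---|---|---|
| $[2,\,5.1]$ | $[0.2,\,0.82]$ | $0.30$ | $3.140$ | $3.185$ |
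| $[5.1,\,6]$ | $[0.82,\,1]$ | $0.51$ | $3.175$ | $3.177$ |
| $[6,\,\infty)$ | $1$ | $0.99$ | $3.180$ | $3.190$ |

In each row $A_1$ increases with $\gamma$, so it is bounded by its value or limit at the right end. The quadratic $A_2$ is largest at $\pi=0.63$ in the first row and at $\pi=0.82$ in the second.

Thus Theorem 5.1 applies with $M=3.19$. A small enough constant $\epsilon$ gives the ratio 3.2. The capacity formulation loses a further factor of 2, by Section 2.1. ■

**Theorem 6.2** *For every fixed $0<\beta<1$, Access Network Design has a randomized $(3.2+1/\beta)$-approximation. For every fixed $\beta\ge2$, it has a randomized $\bigl(1+O(\frac{\log\beta}{\beta})\bigr)$-approximation, with an absolute implied constant. Both run in expected polynomial time.*

**Proof:** For $\beta<1$, take $h=1$, $\theta=1/2$ and $\sigma=1/(8\beta)$. Now $(1-\pi)\gamma=(1-\pi)(1+2\pi)$, and Lemma 6.1 gives
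$$C\le\Bigl(1+\frac1\beta+\ln8\Bigr)\phi+\bigl(\sigma+2+4\pi-2\pi^2\bigr)\delta z .$$
The second coefficient is at most $4+1/(8\beta)$. So both coefficients are at most $3.125+1/\beta$.

For $\beta\ge2$, take $h=\lceil\beta^2\rceil$ and $\theta=\beta$. By Lemma 2.2 and $q_h\ge1/h$, we have $J\le h^{1-\eta}f(z)/\eta$. If $\pi<1$, then $\gamma<1+1/\beta=1/\eta$. We may therefore take
$$M=\Bigl(1+\frac1\beta\Bigr)h^{1/(1+\beta)}+\frac{2(1+\beta)}h=1+O\Bigl(\frac{\log\beta}\beta\Bigr).$$
In both cases we choose $\epsilon$ sufficiently small in terms of $\beta$. ■

**Theorem 6.3** *Fix $0<\alpha<1$ and $\epsilon>0$. Single sink network design with cost $z^\alpha$ per unit length has a randomized $(1/\alpha+\epsilon)$-approximation running in expected polynomial time.*

**Proof:** Make $f$ linear below $d_{\min}$, as before. Lemma 2.2 holds with $\eta=\alpha$, so Sections 3 and 5.1 apply.

Let $B$ be the smallest power of two that is at least $D$, and add the dummy demand. Let $a$ be the largest power of two not exceeding $\epsilon d_{\min}$. Start with the single stage $(a,2B,1)$, and split it as in Step 3 with $L=\lceil1/\epsilon\rceil$. Every block has one stage, so it is admissible with $q=1$.

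Before splitting, an edge with load $z$ is charged for one transfer and at most one group. Hence
$$Z^0\le2a\,g(0)+F(z)\le(2\epsilon+1/\alpha)f(z).$$
By the first part of Lemma 5.1, the splits add at most $\frac1L\sum_mO(g(m)\min(z,m))$ in expectation, where $m$ ranges over the powers of two. Since $0<\alpha<1$, the terms decay geometrically on both sides of $m=z$. The addition is therefore $O(\epsilon)f(z)$, with a constant depending only on $\alpha$. Apply Theorem 3.1 and rescale $\epsilon$. ■

## Open Problems

We do not know whether the ratio $2+\epsilon$, which we obtain for the cost $\sqrt z$, is achievable for every set of pipes with $\beta=1$. Our ratio also grows as $\beta$ tends to zero, where the problem comes to include Steiner tree. Combining Load Balanced Collection with the contraction method of [5] might give a small constant for all of single sink buy-at-bulk. A practical algorithm with a comparable guarantee would also be of interest.
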